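# Dynamic Density Based Clustering on Bounded-Degree Graphs: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao (SIGMOD 2017) proved that density-based clusters can be maintained under insertions and deletions with polylogarithmic amortized update time and near-linear query time. Their theorem covers ρ-double-approximate DBSCAN for any fixed dimensionality and fixed $\rho>0$, and exact DBSCAN in the plane, with $MinPts$ constant. Its proof combines three geometric data structures from the literature, an amortized scheme for close pairs, and dynamic graph connectivity.

We give a simpler proof of the whole theorem, importing only dynamic graph connectivity. In both cases, the required clusters are those of a graph of bounded degree that changes in $O(1)$ places per update. On a real RAM, an update takes $O(\log^2 n)$ amortized time in the approximate case and $O(\log^3 n)$ in the exact planar case. A query on a set $Q$ takes $O(|Q|\log n)$ time. We also derive their conditional lower bound for ρ-approximate DBSCAN by a single reduction, which needs only $MinPts=3$ for every $0\le\rho<1$.

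**Keywords:** DBSCAN; Dynamic Clustering; Sparsification

## 1. INTRODUCTION

DBSCAN [5] forms clusters by chaining together points that have many close neighbors. The clusters are awkward to maintain because the underlying neighborhood graph is dense. One update may create or destroy a linear number of edges, change which points count as crowded, and merge or split clusters.

**The Theorem of Gan and Tao.** Gan and Tao [8] asked for fast updates together with fast *C-group-by queries*, which group a given subset $Q$ of the data by cluster. Their main algorithmic result [8, Theorem 4] achieves $\tilde O(1)$ amortized update time and $\tilde O(|Q|)$ query time, where $\tilde O$ hides polylogarithmic factors. It applies to a relaxation called ρ-double-approximate DBSCAN in any fixed dimensionality, and to exact DBSCAN in 2D space. They also gave evidence that the stricter ρ-approximate DBSCAN admits no such algorithm in three or more dimensions [8, Theorem 2].

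**Our Contributions.** If every point had $O(1)$ neighbors, an update would have only local effects, apart from connectivity. We reduce both halves of the theorem to this easy situation. As in [8], the dimensionality, $\rho$, and $MinPts$ are constants in the upper bounds.

- **Approximate Clustering by Rounding.** For $\rho>0$, the non-empty cells of a fine grid already form a suitable graph. No geometric search is needed.
- **Exact 2D Clustering by Sparsification.** Two rules select a bounded-degree subgraph with exactly the same core points and clusters as the neighborhood graph. We maintain it with augmented balanced trees, which we analyze in full.
- **Hardness in One Step.** We reprove the conditional lower bound without the intermediate problem and the recursion of [8]. The reduction uses $MinPts=3$ for $\rho<1$, the range in which the variant is defined. For $\rho\ge1$ it uses a non-constant $MinPts$.

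Table 1 compares the proofs of the upper bound. We do not revisit the insertion-only algorithm or the experiments of [8].

| task | proof in [8] | here, $\rho>0$ | here, exact 2D |
|---|---|---|---|
| find core points | approximate range counting [12] | add $O(1)$ counters | read a degree |
| connect cells | witness pairs, on nearest neighbor structures [2, 4] | fixed by the grid | greedy links, on balanced trees |
| assign non-core points | queries to [2, 4] | read an adjacency list | read an adjacency list |
| maintain components | [10] | [10] | [10] |

**Table 1: Ingredients of the two proofs**

Section 2 fixes the definitions, and Section 3 states the problem and discusses earlier work. Section 4 handles graphs of bounded degree. Section 5 proves the main theorem, Section 6 proves the lower bound, and Section 7 concludes.

## 2. PRELIMINARIES

Let $P$ be a set of $n$ points in $\mathbb R^d$. Let $\epsilon>0$, and write $k$ for the positive integer $MinPts$. We abbreviate "connected component" to CC.

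**Clusters of a Graph.** Consider a graph with positive integer vertex weights, which equal 1 unless specified. A vertex is *core* if it and its neighbors have total weight at least $k$. The *core subgraph* is the subgraph induced by the core vertices. A *cluster* consists of a CC of the core subgraph and all the non-core vertices adjacent to that CC.

**DBSCAN.** Let $G_r$ be the graph on $P$ that joins two points when their Euclidean distance is at most $r$. The clusters of *exact DBSCAN* are the clusters of $G_\epsilon$.

**Approximation.** A result of *ρ-double-approximate DBSCAN* [8] is produced by three kinds of decisions.

1. Declare a point $p$ core or non-core. The *test at radius $r$* is whether at least $k$ points of $P$, counting $p$, lie within distance $r$ of $p$.
2. Join two core points or not. The test is whether they are within distance $r$.
3. Attach a non-core point to a CC of the resulting graph or not. The test is whether that CC has a point within distance $r$ of it.

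A decision must be positive if its test succeeds at radius $\epsilon$. It must be negative if its test fails at radius $(1+\rho)\epsilon$. Otherwise it is arbitrary. The clusters are the CCs with their attached points. The variant called *ρ-approximate DBSCAN* [7] differs only in that Decision 1 must follow the test at radius $\epsilon$ exactly.

These rules immediately give:

> (∗) If $G_\epsilon\subseteq G\subseteq G_{(1+\rho)\epsilon}$, then the clusters of $G$ are a legal result of ρ-double-approximate DBSCAN.

**Dynamic Connectivity.** Apart from balanced search trees, we rely on one published result, which [8] also uses.

FACT 1 (Holm, de Lichtenberg, and Thorup [10]). *An initially edgeless graph on $N$ vertices can be maintained deterministically in $O(\log^2N)$ amortized time per edge insertion or deletion. An operation CC-Id$(v)$ returns an identifier of the CC of $v$ in $O(\log N)$ time. Identifiers do not change between updates.*

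The identifier is the root of the Euler-tour tree representing the CC. Our graphs have $O(N)$ edges, so isolated vertices can be added and removed within the same amortized bound: keep spare vertices, and rebuild whenever the vertex count doubles or halves.

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**The Problem.** The set $P$ starts empty and undergoes insertions and deletions. A *C-group-by query* specifies $Q\subseteq P$ and asks for the non-empty sets $C\cap Q$, over all clusters $C$. All queries between two consecutive updates must refer to the same legal clustering. We work on a real RAM with floor and square root.

**The Existing Proof.** Gan and Tao [8] use a grid, following [7, 9]. One structure decides which points are core. A second searches the core points of each cell. A third maintains a close pair of core points for every two nearby cells, and these pairs define the graph passed to Fact 1. Non-core points are assigned by further searches at query time.

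We know of no simpler published proof of their theorem. The dynamic algorithm of Shin, Shomorony, and Macgregor [15] defines its clusters through hash buckets and has a different, statistical guarantee.

**Related Techniques.** Rounding to a fine grid is a standard device, used for static DBSCAN by Song and Lee [16], among others. Closest to Section 5.1 is the static, differentially private algorithm of Qiu and Yi [14], which sums the counts of nearby cells and merges nearby core cells.

Closest to our planar algorithm is the work of Baumann et al. [3] on connectivity in unit disk graphs, which is the case $k=1$. Following Kaplan et al. [11], they keep a maximal matching between nearby cells and repair it using envelopes of circular arcs. We borrow both ideas. Our Rule 1 below also resembles the paths that [15] threads through its buckets.

Substituting those matchings into [8] would still leave separate mechanisms for core status and for non-core points. Our addition is Lemma 2. Once each point may have $k$ partners instead of one, a single subgraph, defined without reference to core status, takes care of all three tasks.

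Our search tree is a stripped-down version of the structure of Overmars and van Leeuwen [13]. It stores one crossing per node, as in [6], and finds that crossing by the familiar nested binary search. Faster but more involved structures appear in [1, 17].

## 4. THE OVERALL FRAMEWORK

An *edit* of a weighted graph adds or removes an edge, adds or removes an isolated vertex, or changes a weight.

LEMMA 1. *Let $H$ be a weighted graph with at most $n$ vertices and maximum degree $O(1)$. We can process each edit in $O(\log^2n)$ amortized time, and list the identifiers of the clusters containing a given vertex in $O(\log n)$ time.*

PROOF. Store $H$ in adjacency lists. Store its core subgraph in the structure of Fact 1, with non-core vertices left isolated.

An edit can change the core status only of the vertices it touches and their neighbors. There are $O(1)$ of these, and each is re-examined in $O(1)$ time. Hence $O(1)$ edges enter or leave the core subgraph.

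The clusters containing $v$ are identified by the values *CC-Id*$(u)$, where $u$ ranges over the core vertices among $v$ and its neighbors. □

**Query Algorithm.** Each point of $P$ will be represented by a vertex of such a graph $H$, found through a balanced search tree. To answer a query, list the $O(1)$ cluster identifiers of each point of $Q$. Then sort the (identifier, point) pairs and drop duplicates. This takes $O(|Q|\log n)$ time. All answers refer to one clustering, namely that of the current $H$.

It remains to find a graph $H$ that has the right clusters and needs $O(1)$ edits per update.

## 5. FULLY DYNAMIC ALGORITHMS

Our grids consist of half-open cubes called *cells*. Two cells are *close* if the distance between them is at most $\epsilon$. In particular, a cell is close to itself. Records for cells, and for pairs of cells, are kept in balanced search trees.

### 5.1 Approximate Clustering by Rounding

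Let $\rho>0$, and use cells of diameter $\rho\epsilon/2$. A cell is close to at most $\Delta=(4\sqrt d/\rho+3)^d=O(1)$ cells.

The vertices of $H$ are the non-empty cells, each weighted by its number of points. Distinct close cells are adjacent. Each point is represented by its cell. An update either changes one weight, or creates or removes one vertex with its $O(1)$ edges.

To see that the clusters are legal, let $G$ be the graph on $P$ that joins two points when their cells are close. Points within distance $\epsilon$ lie in close cells. Points in close cells are within distance $\epsilon+2(\rho\epsilon/2)$. Thus $G_\epsilon\subseteq G\subseteq G_{(1+\rho)\epsilon}$, and (∗) applies to $G$.

Moreover, $G$ arises from $H$ by expanding each vertex of weight $w$ into a clique of $w$ points, and each edge into a complete bipartite graph. So a point is core exactly when its cell is, and the clusters of $G$ are the expansions of those of $H$. This settles the approximate case.

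### 5.2 A Sparse Graph for Exact Clustering

Now let $d=2$. Scale so that $\epsilon=1$, and use cells of side $1/8$. We choose a subgraph $H$ of $G_1$ on all of $P$, and call its edges *links*.

- **Rule 1 (inside a cell).** Keep the points of the cell in a list. Link two of them if and only if their positions differ by at most $k$.
- **Rule 2 (between cells).** For any two distinct close cells, keep a *maximal* set of edges of $G_1$ between them, subject to each point having at most $k$ links into the other cell.

Each cell is close to $O(1)$ cells, so $H$ has maximum degree $O(1)$.

LEMMA 2. *$H$ and $G_1$ have the same core points and the same clusters.*

PROOF. Call a cell *dense* if it has at least $k$ points. By Rule 1, each point of a dense cell has at least $k-1$ links inside it. All its points are therefore core in $H$, and its list is a path through them.

Let $pq$ be an edge of $G_1$ missing from $H$. We claim that $p$ and $q$ are core in $H$ and lie in the same CC of its core subgraph.

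If they share a cell, then Rule 1 shows that the cell is dense, and the claim follows. Otherwise, by maximality, one of them, say $p$, has $k$ links into the cell of the other. Then $p$ is core and the cell of $q$ is dense. We reach $q$ from $p$ by taking one of those links and walking along the list.

Adding the missing edges to $H$ therefore changes no core status, merges no CCs of the core subgraph, and gives no non-core point a new neighbor. □

### 5.3 Graph Maintenance

Rule 1 is maintained with a doubly linked list. Appending or deleting a point changes $O(k)$ links, all within $k$ positions of that point.

For Rule 2 we need the following structure, which we call a *finder*. Its proof is in the appendix.

LEMMA 3. *Let $A$ and $B$ be distinct close cells. A set of at most $n$ points in $A$ can be maintained in $O(\log^3n)$ time per insertion or deletion, so that the following takes $O(\log n)$ time: given $q\in B$, return a point of the set within distance 1 of $q$, or report that there is none.*

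Fix two distinct close cells, at least one of them non-empty. Call a point in either cell *free* if it has fewer than $k$ links into the other. A *violation* is an unlinked pair of free points, one from each cell, within distance 1. Maximality means that there is no violation.

We keep two finders for this pair of cells, one for the free points of each cell. The procedure *Fill*$(p)$ works as follows.

1. Remove from the opposite finder the points already linked to $p$.
2. While $p$ is free and the opposite finder returns a point $q$ within distance 1 of $p$, link $p$ to $q$ and remove $q$ from the finder.
3. Put back the removed points that are still free. Keep $p$ in its own finder if and only if it is free.

This takes $O(k)$ finder operations. Afterwards $p$ belongs to no violation, and no new violation has appeared, because links were only added.

**Insertion.** Every violation involves the new point $p$, so we call *Fill*$(p)$.

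**Deletion.** Remove the point and its links, and add its at most $k$ former partners to their finder if they are absent. Every violation involves one of these partners, so we call *Fill* on each.

An update concerns $O(1)$ pairs of cells. In total, it takes $O(1)$ finder operations and $O(1)$ edits of $H$.

### 5.4 Performance Guarantees

We can now state Theorem 4 of [8], with explicit logarithmic factors.

THEOREM 1. *Let $MinPts$ be a constant. There are deterministic fully dynamic algorithms that answer a C-group-by query $Q$ in $O(|Q|\log n)$ time, and process an insertion or deletion in*

*(i) $O(\log^2n)$ amortized time for ρ-double-approximate DBSCAN, for any fixed $d$ and fixed $\rho>0$;*

*(ii) $O(\log^3n)$ amortized time for exact DBSCAN with $d=2$.*

PROOF. For (i), apply Lemma 1 to the graph of Section 5.1. For (ii), apply it to the graph of Section 5.2. That graph has the right clusters by Lemma 2, and Section 5.3 finds its $O(1)$ edits per update in $O(\log^3n)$ time. In both cases, queries are answered as in Section 4. □

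**Remark.** The constant hidden in (i) can be made linear in $\Delta$. Store at each vertex the total weight of itself and its neighbors. Apart from a vertex being created or removed, an update changes at most $\Delta$ totals, each by one. A vertex whose status changes has a total of at most $k$, and hence fewer than $k$ neighbors. So $O(k\Delta)$ edges of the core subgraph change. Since $\Delta$ is large for tiny $\rho$, we make no claim of practical speed.

## 6. DYNAMIC HARDNESS

The *unit-spherical emptiness checking* (USEC) problem gives $n$ distinct points in $\mathbb R^d$, each red or blue. It asks whether some red point is within distance 1 of some blue point. The lower bound of [8] is conditional on USEC having no $o(n^{4/3})$-time algorithm for $d\ge3$.

THEOREM 2. *Fix $d$ and $\rho\ge0$. Suppose that a ρ-approximate DBSCAN algorithm handles updates, and queries with $|Q|=2$, in amortized time $T(n)$, where $T$ is non-decreasing. Then USEC in $\mathbb R^d$ can be solved in $O(n\log n+n\,T(2n))$ time. In particular, $T(n)=o(n^{1/3})$ would solve USEC in $o(n^{4/3})$ time.*

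*For $\rho<1$, the algorithm need only support $MinPts=3$. For $\rho\ge1$, it must meet its time bound with $MinPts$ given as part of the input.*

PROOF. Set $\epsilon=1$. Let $\delta=(1-\rho)/4$ if $\rho<1$, and $\delta=1/4$ otherwise. Impose a grid with cells of diameter $\delta$.

It suffices to solve USEC for each ordered pair of close cells, on the red points $R$ of the first and the blue points $S$ of the second, whenever both sets are non-empty. These instances have total size $O(n)$ and can be formed in $O(n\log n)$ time.

Pick $r_0\in R$ and $b_0\in S$. If they are within distance 1, answer "yes". Otherwise, let $m=1$ if $\rho<1$, and $m=|R|$ if $\rho\ge1$. Choose a set $Z$ of $m$ points on the ray from $r_0$ through $b_0$, beyond $b_0$, at distances in $[1-2\delta,\,1-\delta]$ from $b_0$. Since $1-2\delta>\delta$, the set $Z$ is disjoint from $S$. By the triangle inequality, each point of $Z$ is

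- within distance 1 of every point of $Z\cup S$;
- farther than $2-3\delta$ from every point of $R$.

Note that $2-3\delta>1$, and that $2-3\delta>1+\rho$ when $\rho<1$.

Start a new clustering instance with $MinPts=m+2$. Insert $R\cup Z$, and fix $z\in Z$. For each $b\in S$ in turn, insert $b$, query $\{b,z\}$, and delete $b$. We claim that $b$ and $z$ share a cluster if and only if $b$ is within distance 1 of a point of $R$.

The unit ball around a point of $Z$ contains only the $m+1$ points of $Z\cup\{b\}$, so no point of $Z$ is core. The unit ball around $b$ contains those same points, so $b$ is core exactly when its ball also contains a red point. In that case $z$ must be attached to the cluster of $b$.

Otherwise, only red points can be core. If $\rho<1$, they are all farther than $1+\rho$ from $z$. If $\rho\ge1$, none of them is core, because their unit balls contain only red points and $|R|=m$. Either way, $z$ is in no cluster, which proves the claim.

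Altogether we perform $O(n)$ operations, on datasets of at most $2n$ points. □

**Remark.** The idea of testing whether $b$ is core by querying it with a non-core probe comes from [8]. There, the probe is offset from $b$ along a coordinate axis. On a "no" instance, this only keeps it farther than $\sqrt2$ from the red points. For $\rho>\sqrt2-1$, both $b$ and its probe might then be legally attached to a red cluster. Pointing the probe away from a small red cell avoids this difficulty.

## 7. CONCLUSIONS

Both halves of the fully dynamic theorem of Gan and Tao follow from clustering a graph of bounded degree. Rounding supplies the graph when double approximation is allowed. For exact clustering in the plane, a list inside each cell and a maximal set of links between nearby cells supply it. In both cases, core status and the assignment of non-core points are read directly from the graph, and dynamic connectivity is the only imported result.

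## APPENDIX

### Proof of Lemma 3

**From Distances to Functions.** Swap and reflect the axes so that the column of $B$ is to the right of the column of $A$, and the vertical gap between the cells is at most the horizontal gap. As the cells are close, the vertical gap is at most $1/\sqrt2$. The $y$-coordinates of points in $A$ and $B$ thus differ by at most $1/\sqrt2+1/4<0.96$.

Let $I$ be the open interval obtained by widening the $y$-range of $B$ by $0.01$ at each end. For every $p\in A$, the function

$$f_p(t)=x_p+\sqrt{1-(t-y_p)^2}$$

is defined on all of $I$. A point $q\in B$ has $x_q\ge x_p$, so it is within distance 1 of $p$ if and only if $x_q\le f_p(y_q)$. It therefore suffices to find a stored point that maximizes $f_p(t)$ for a given $t\in I$.

Since $\sqrt{1-s^2}$ is concave, $f_b-f_a$ is non-decreasing whenever $y_a\le y_b$.

**Structure and Query.** Store the points at the leaves of an AVL tree, sorted by $y$-coordinate with ties broken by $x$-coordinate. For a node $v$, let $F_v$ be the pointwise maximum of $f_p$ over the leaves below $v$. If $v$ has left child $\ell$ and right child $r$, put

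$$D_v=F_r-F_\ell=\max_{b\text{ below }r}\ \min_{a\text{ below }\ell}\,(f_b-f_a).$$

This function is continuous and non-decreasing on $I$.

Node $v$ stores a *pivot* $\tau_v$: a number such that, for $t\in I$, we have $D_v(t)\le0$ when $t\le\tau_v$ and $D_v(t)\ge0$ when $t\ge\tau_v$. Thus $F_v=F_\ell$ to the left of the pivot, and $F_v=F_r$ to its right. Descending from any node $v$ and comparing $t$ with the pivots, we find $F_v(t)$ and a leaf attaining it in $O(\log n)$ time. This answers the query.

**Computing a Pivot.** Suppose that all pivots strictly below $v$ are known. We maintain a non-empty open interval $J=(\alpha,\beta)$, initially $I$, such that $D_v\le0$ on $I\cap(-\infty,\alpha]$ and $D_v\ge0$ on $I\cap[\beta,\infty)$. Walk down from $\ell$, doing the following at each internal node $w$.

1. If $\tau_w\in J$, evaluate $D_v(\tau_w)$ by two descents, from $\ell$ and from $r$. Set $\beta=\tau_w$ if the value is non-negative, and $\alpha=\tau_w$ otherwise.
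2. Now $J$ lies on one side of $\tau_w$. Move to the child on that side, whose function agrees with $F_w$ on $J$.

The walk ends at a leaf $a$ with $F_\ell=f_a$ on $J$. Continuing with the current $J$, walk down from $r$ in the same way to a leaf $b$. Then $D_v=f_b-f_a$ on the final $J$.

Any zero of $f_b-f_a$ is the $y$-coordinate of a common point of the unit circles around $a$ and $b$, so we can look for one in $O(1)$ time. A zero in $J$ is a pivot. If there is none, $D_v$ has constant sign on $J$. By monotonicity and continuity, $\alpha$ is then a pivot if the sign is positive, and $\beta$ is one if it is negative.

The two walks have $O(\log n)$ steps, each costing $O(\log n)$ time.

**Update.** An insertion or deletion, including its rotations, changes the subtrees of $O(\log n)$ nodes. Recomputing their pivots bottom-up takes $O(\log^3n)$ time. □
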